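# Distribution-Free Dependence Indices in Metric Spaces Are One-Dimensional

Claude

*Autonomous unpublished manuscript*

**Abstract.** On the real line, the Cramér–von Mises test of independence between $X$ and a categorical variable $Y$ has a null law that can be tabulated once and for all. Its extensions to metric spaces, including the metric distributional discrepancy (MDD), are calibrated by permutation or by estimating a spectrum. We identify a general obstruction behind this. Consider any nonnegative dependence index estimated by a U- or V-statistic with a fixed bounded kernel, on any Polish space. If its null limit depends on the law of $X$ through finitely many parameters, then this limit is generically that of a univariate rank statistic, and its weights are always $O(j^{-2})$. As a result, the best separation rate of such statistics on the $k$-dimensional torus, at smoothness $s>k/2$, is exactly $n^{-s/(2s+2k)}$, while MDD attains $n^{-s/(2s+k+1)}$. On spheres and planar shape spaces, an invariant distribution-free index has root-$n$ power in only finitely many directions. On any Riemannian manifold of dimension at least two, a distribution-free index built from distance comparisons has root-$n$ power in none. A one-sided property survives: the Cramér–von Mises law is the sharp upper envelope of the null tails of MDD over all metric spaces.

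## 1. Introduction

Directions, covariance matrices and anatomical shapes are now routine observations, and often the only structure they share is a distance. A basic question about such an object $X$ is whether it is independent of a categorical variable $Y$, such as a diagnosis or a genotype. This includes the two-sample and multisample problems. When the question is asked for thousands of variables, it matters whether the critical value can be read from a table.

For real $X$ it can. The mean variance (MV) statistic of Cui and Zhong (2018), a form of the multisample Cramér–von Mises statistic of Kiefer (1959), has the null limit

$$W=\sum_{j\ge1}\frac{\chi_j^2(R-1)}{\pi^2j^2} \tag{1}$$

for every continuous law of $X$, where $R$ is the number of classes. It has a bounded kernel and no tuning parameter, and it is consistent against every alternative.

Many indices carry this construction beyond the line. Examples are distance covariance (Székely, Rizzo and Bakirov, 2007; Lyons, 2013), maximum mean discrepancy (Gretton et al., 2012), ball divergence (Pan et al., 2018) and projection averaging (Kim, Balakrishnan and Wasserman, 2020). The direct extension of MV is the MDD of Pan, Li, Liu, Dang and Mai (2021), which uses the metric distribution function of Wang et al. (2021). Its authors call it distribution-free in the sense that it needs no distributional assumption. However, its null limit, like those of the other indices, has unknown weights. Multivariate tests with a known null law have been obtained by other means: matchings (Rosenbaum, 2005), optimal transport (Shi et al., 2022; Deb and Sen, 2023) and sample splitting (Kim and Ramdas, 2024). This leaves open whether a better kernel, of higher order or with a few estimated constants, could keep all the merits of MV.

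The closest earlier characterizations that we know are those of Birnbaum and Rubin (1954) and Bell (1964). They concern real data and assume the *strong* distribution-free property, which constrains the statistic under alternatives as well. We assume only a property of the null limit, and the sample space has no order to begin with. The order is produced by Ramsey's theorem. This way of reducing general procedures to comparisons was used by Yao (1981) for data structures and by Diakonikolas, Kane and Nikishkin (2015) for testing lower bounds. Here we use it to transfer spectral identities, and combine it with an algebraic argument that handles nuisance parameters.

Our results are as follows.

1. A null limit with finitely many nuisance parameters is generically the null limit of a univariate rank statistic.
2. The resulting loss of power is polynomial in every dimension above one, and we find its exact exponent.
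3. On spheres and shape spaces, an invariant distribution-free index has root-$n$ power in at most finitely many directions.
4. The table for (1) nevertheless gives asymptotically valid critical values for MDD in every Polish space, for laws without ties, and no smaller universal critical values exist.

Section 2 introduces the class of statistics and states the results on null laws. Section 3 studies power, Section 4 treats manifold-valued data, and Section 5 concludes. Proofs are in the Appendix.

## 2. Distribution-free dependence indices

### 2.1 Dependence indices and their statistics

Let $(\mathcal M,d)$ be a Polish space with a reference probability measure $\mu$. Let $Y$ take values in $[R]=\{1,\dots,R\}$, $R\ge2$, with fixed positive probabilities $p=(p_r)$. The null model $\mathcal P$ consists of the laws $\nu$ whose $\mu$-density is bounded away from zero and lies in a function space $\mathcal F$. We allow two choices: $\mathcal F=L^\infty(\mu)$, or $\mathcal F=C^\infty(\mathcal M)$ when $\mu$ is the normalized volume of a compact Riemannian manifold. With the topology of $\mathcal F$, the set $\mathcal P$ is a Baire space. It is dense in total variation among all laws $\nu\ll\mu$.

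**Definition 1.** Let $h$ be a bounded symmetric Borel function on $(\mathcal M\times[R])^m$, $m\ge2$. We call $T(P)=\int h\,dP^m$ a *dependence index of order $m$* if $T(P)\ge0$ for every law $P$ of $(X,Y)$ whose $X$-marginal is absolutely continuous with respect to $\mu$, with equality whenever $X$ and $Y$ are independent. We write $T_n$ for the U-statistic or the V-statistic of $h$.

To see that MDD is covered, put $\bar B(x,x')=\{v:d(x,v)\le d(x,x')\}$. For $P$ with $X$-marginal $\nu$, let

$$D_r(P)=\iint\big\{P(X\in\bar B(x,x'),Y=r)-P(Y=r)\,\nu(\bar B(x,x'))\big\}^2d\nu(x)\,d\nu(x').$$

The statistic of Pan et al. (2021) is $\widehat{MDD}=\sum_r\hat p_r^{-1}D_r(\hat P)$, where $\hat P$ is the empirical law. Hence $\widehat{MDD}=\{1+o_P(1)\}T_n$ for the V-statistic of the index $T=\sum_rp_r^{-1}D_r$, which has order six. The same argument applies to MV, with half-lines in place of balls.

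Let $h_a^P$ be the $a$th Hoeffding projection of $h$ at $P$, so that $h_a^P$ is centered in each of its $a$ arguments. Let $A_\nu$ be the integral operator on $L^2(\nu\otimes p)$ with kernel $\binom m2h_2^{\nu\otimes p}$. By Lemma A.1, $h_1^{\nu\otimes p}=0$ and $A_\nu\ge0$. Denote the eigenvalues of $A_\nu$ by $\lambda_1(\nu)\ge\lambda_2(\nu)\ge\cdots$. Under independence,

$$nT_n\xrightarrow{d}b(\nu)+\sum_{j\ge1}\lambda_j(\nu)\{\chi_j^2(1)-1\}, \tag{2}$$

where $b(\nu)$ is a constant that vanishes for the U-statistic (Serfling, 1980, Chapters 5 and 6).

A *rank kernel* is a function of $m$ labelled points of $[0,1]$, with labels in a finite set of classes, that depends only on the sequence of labels read from left to right. Suppose the points are uniform and independent of their labels, and the mean and first projection of the kernel vanish. Then $n$ times its U-statistic has a limit of the form (2). We call such a limit a *rank law*.

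### 2.2 Theoretical properties

We first say what it means for a null law to be known up to a few constants.

**Definition 2.** An index has *finitely many nuisance parameters* if there is a continuous map $\theta:\mathcal P\to\mathbb R^q$ such that the limit (2), up to translation, depends on $\nu$ only through $\theta(\nu)$. It is *distribution-free* if one can take $q=0$. It is *distribution-free after standardization* if the limits are nondegenerate and differ only in location and scale.

The first notion includes every index whose null limit can be recovered from finitely many of its moments.

**Theorem 1.** *Let $T$ be a dependence index of order $m$ with finitely many nuisance parameters.*

*(a) For every $\nu$ in a dense $G_\delta$ subset of $\mathcal P$, the limit (2) is, up to translation, the rank law of a kernel of order $m$. If $T$ is distribution-free, this holds for every $\nu$, and the rank kernel can be chosen with the original classes $[R]$ and probabilities $p$.*

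*(b) For every $\nu\in\mathcal P$, we have $\lambda_j(\nu)=O(j^{-2})$.*

No continuity or invariance of $h$ is assumed, and the dimension of $\mathcal M$ plays no role.

**Remark 1.** If $\mu$ has no atoms, MV applied to a Borel injection of $\mathcal M$ into $[0,1]$ has the limit (1). So the exponent in (b) is sharp. The conclusion in (a) concerns the law, and the statistic itself may use several orders. For example, let $\mathcal M=[0,1]^2$ and $R=3$. Compare class 1 with the rest by a rank statistic of the first coordinate, and compare classes 2 and 3 by a rank statistic of the second. Under the null hypothesis the two statistics are independent given the labels, so their sum is distribution-free.

For continuous kernels the conclusion is stronger.

**Corollary 1.** *Suppose that $\mathcal M$ is compact and $h$ is continuous. If $T$ has finitely many nuisance parameters, then $A_\nu$ has finite rank for every $\nu\in\mathcal P$.*

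One can ask for less than a common null law, namely a common upper bound for the null tails. MDD has such a bound. Call $\nu$ *tie-free* if, for $\nu$-almost every $x$, the variable $d(x,X)$ has a continuous distribution when $X\sim\nu$.

**Theorem 2.** *Let $\nu$ be a tie-free law on a Polish space. Under independence,*

$$n\widehat{MDD}\xrightarrow{d}W_\nu=\sum_{j\ge1}\beta_j\chi_j^2(R-1),$$

*where the weights $\beta_j$ do not depend on $p$. For every $t\ge(R-1)/6+5/(2\pi^2)$,*

$$\sup_{(\mathcal M,d,\nu)}\Pr(W_\nu>t)=\Pr(W>t),$$

*where $W$ is given by (1) and the supremum is over all such spaces and laws.*

**Remark 2.** For $R=2,3,4$, the thresholds in Theorem 2 are about $0.42$, $0.59$ and $0.75$. The upper $5\%$ points of $W$ are about $0.46$, $0.75$ and $1.00$ (Kiefer, 1959). Thus in these cases the univariate table is asymptotically valid for MDD at every level up to $5\%$, although it can be conservative for a given $\nu$.

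## 3. Power studies

We now measure the cost of the bound in Theorem 1(b). Let $\mathcal M=\mathbb R^k/\mathbb Z^k$ with its flat metric, take $\mathcal F=C^\infty$, and fix $\nu\in\mathcal P$. Let $\mathcal G_s(\varepsilon)$ be the set of laws with $X\sim\nu$ and $\Pr(Y=r\mid X=x)=p_r\{1+g_r(x)\}$, where

$$\int g_r\,d\nu=0,\qquad \|g_r\|_{H^s}\le1,\qquad \sum_rp_r\int g_r^2\,d\nu\ge\varepsilon^2 .$$

Here $H^s$ is the $L^2$ Sobolev space. We say that a statistic *detects* $\mathcal G_s(\varepsilon_n)$ if $n$ times the statistic tends to infinity in probability under every sequence $P_n\in\mathcal G_s(\varepsilon_n)$.

**Theorem 3.** *Let $s>k/2$.*

*(a) Let $T$ be any dependence index with finitely many nuisance parameters. If $\varepsilon_nn^{s/(2s+2k)}\to0$, there are $P_n\in\mathcal G_s(\varepsilon_n)$, for large $n$, under which $nT_n$ converges to its null limit (2).*

*(b) Let $u(x)\in[0,1]$ be obtained by interleaving the binary digits of the coordinates of $x$. The MV statistic of $(u(X),Y)$ is distribution-free, and it detects $\mathcal G_s(\varepsilon_n)$ if $\varepsilon_nn^{s/(2s+2k)}\to\infty$.*

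*(c) $\widehat{MDD}$ detects $\mathcal G_s(\varepsilon_n)$ if $\varepsilon_nn^{s/(2s+k+1)}\to\infty$.*

The alternatives in (a) have the same marginals as the null law, so estimating the nuisance parameters from $X_1,\dots,X_n$ does not help. Parts (a) and (b) show that no index in the class improves on the rate obtained by ranking the data along a space-filling curve. For $k=1$, both exponents equal the known Cramér–von Mises exponent $s/(2s+2)$ (Ermakov, 2017). For $k\ge2$ they differ, and we obtain the following.

**Corollary 2.** *On the torus of dimension $k\ge2$, the null limit of MDD is not determined by finitely many continuous parameters. With the fixed critical value from Theorem 2, MDD has a polynomially better separation rate, for every $s>k/2$, than every dependence index with finitely many nuisance parameters.*

## 4. Manifold-valued data

A space-filling curve depends on arbitrary coordinates. We next ask what remains when the statistic must respect the geometry.

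Let $g$ be bounded and centered, with $A_\nu g=0$. By (A.1) and Lemma A.1, $nT_n$ has its null limit under the local alternatives $(1+n^{-1/2}g)(\nu\otimes p)$. Thus the rank of $A_\nu$ bounds the number of directions in which the test has root-$n$ power.

### 4.1 Directions and shapes

**Theorem 4.** *Let a compact connected semisimple Lie group $G$ act transitively by isometries on a Riemannian manifold $\mathcal M$, and let $\mu$ be the normalized volume. Suppose that the kernel of a dependence index $T$ is invariant under $G$.*

*(a) If $T$ is distribution-free, or distribution-free after standardization, then every $A_\nu$ has finite rank.*

*(b) If $T$ is distribution-free and every nontrivial irreducible subspace of $L^2(\mu)$ has dimension greater than $R(m-1)$, then every $A_\nu$ is zero.*

The theorem covers every kernel computed from distances and labels, on both kinds of manifold used by Pan et al. (2021). On the sphere $S^k$, $k\ge2$, the smallest dimension in (b) is $k+1$. On Kendall's space of planar shapes with $\ell\ge3$ landmarks, it is $\ell(\ell-2)$. Their corpus callosum contours have 50 landmarks. For these data, an invariant distribution-free two-sample index would need order at least 1201 to have root-$n$ power in even one direction.

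### 4.2 Statistics based on distance comparisons

Call an index *ordinal* if its kernel depends only on the labels and on the ordering of the pairwise distances. MDD is ordinal. For such indices no symmetry of the space is needed.

**Theorem 5.** *Let $\mathcal M$ be a complete connected Riemannian manifold of dimension $k\ge2$, with $\mu$ equivalent to the volume. If an ordinal dependence index is distribution-free, then $A_\nu=0$ for every $\nu\in\mathcal P$.*

The restriction on the dimension is exact. On the line, the middle one of three points is opposite the longest distance, so MV is ordinal. On the circle, the crossing pairing of four points is the pairing whose shorter distance is largest. So the distribution-free index of Watson (1962) is ordinal as well.

## 5. Conclusion

Among dependence indices with a fixed bounded kernel, a null law with finitely many nuisance parameters forces the spectrum of a univariate rank statistic. In higher dimensions this costs a polynomial factor in power, and on spheres and shape spaces a common null law conflicts with invariance. MDD avoids this cost, and the univariate table still bounds its null tails sharply.

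Our results do not cover kernels that change with $n$, which can reach the faster minimax rates of Ingster and Suslina (2003). The exact rate in Theorem 3 for $s\le k/2$ remains open, as does a description of all distribution-free kernels.

## Appendix: Technical details

The letters $c$ and $C$ denote positive constants that may change from line to line. If $P$ and $(1+g)P$ are probability measures, then

$$T((1+g)P)=T(P)+\sum_{a=1}^m\binom ma\int h_a^P\,g^{\otimes a}\,dP^a. \tag{A.1}$$

We begin with three lemmas.

**Lemma A.1.** *Let $T$ be a dependence index and $P_0=\nu\otimes p$.*

*(i) $\|h_1^P\|_{L^2(P)}^2\le CT(P)$, where $C$ depends only on $m$ and $\|h\|_\infty$. Moreover, $h_1^{P_0}=0$, $A_\nu\ge0$, and $A_\nu$ annihilates the functions of $y$ alone.*

*(ii) If $P_n=(1+g_n)P_0$, $\|g_n\|_\infty\to0$ and $nT(P_n)\to0$, then (2) holds under $P_n$.*

*(iii) If $nT(P_n)\to\infty$, then $nT_n\to\infty$ in probability under $P_n$.*

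*Proof.* (i) Take $g=-\delta h_1^P$ in (A.1). For small $\delta>0$,
$$0\le T(P)-m\delta\|h_1^P\|^2+C\delta^2\|h_1^P\|^2.$$
This gives the inequality, and hence $h_1^{P_0}=0$. For bounded centered $g$, it follows that $T((1+\delta g)P_0)=\delta^2\langle A_\nu g,g\rangle+O(\delta^3)$. The left side is nonnegative, and it is zero if $g$ depends only on $y$. Since $A_\nu1=0$, the remaining claims follow.

(ii) Let $U_n$ be the U-statistic, and take the Hoeffding decomposition of $nU_n$ under $P_n$. The constant term tends to zero. The linear term has variance at most $CnT(P_n)\to0$, by (i). The terms of order at least three have variance $O(1/n)$.

For the quadratic term, note that $h_2^{P_n}\to h_2^{P_0}$ uniformly. Approximate $h_2^{P_0}$ within $\eta$ in $L^2(P_0^2)$ by a symmetric finite sum of products of bounded centered functions, and recenter these functions under $P_n$. For large $n$, the resulting error in the quadratic term is at most $C\eta$ in $L^2$. By the central limit theorem and the law of large numbers, the finite sum gives the same limit under $P_n$ as under $P_0$. Now let $\eta\to0$.

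For the V-statistic $V_n$, we have $n(V_n-U_n)=\binom m2(U_n'-U_n)+O(1/n)$, where $U_n'$ is the U-statistic of $h(z_1,z_1,z_2,\dots,z_{m-1})$. This converges in probability to the same constant under $P_n$ as under $P_0$.

(iii) By (i), $\operatorname{Var}(nU_n)\le C\{nT(P_n)+1\}$. Also $|V_n-U_n|\le C/n$. Apply Chebyshev's inequality. ∎

An *expression* is a real polynomial $\Psi(x_1,\dots,x_N)$ in the quantities
$$h((x_{i_1},y_1),\dots,(x_{i_m},y_m)),\qquad i_1,\dots,i_m\in[N]\text{ distinct},\quad y_1,\dots,y_m\in[R].$$
Put $\Psi(\nu)=\int\Psi\,d\nu^N$. By averaging, we always take $\Psi$ symmetric in the points. These functionals form an algebra, since a product can be written using disjoint sets of points. The algebra contains $T(\nu\otimes p)$, $\|h_1^{\nu\otimes p}\|^2$ and the traces
$$t_l(\nu)=\operatorname{tr}A_\nu^l=\binom m2^l\int h_2(z_1,z_2)h_2(z_2,z_3)\cdots h_2(z_l,z_1)\,d(\nu\otimes p)^l,\qquad l\ge2,$$
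where $h_2=h_2^{\nu\otimes p}$.

A rank kernel $h^*$ with classes $[K]\times[R]$ can be viewed as a kernel for the sample space $[0,1]\times[K]$, with labels in $[R]$. So every expression can also be evaluated with $h^*$ in place of $h$. We write $\Psi^*(w)$ for its integral when the points have the uniform law on $[0,1]$ times a probability vector $w$ on $[K]$.

**Lemma A.2.** *Let $\nu_0,\dots,\nu_q\in\mathcal P$, and put $\nu_\alpha=\sum_b\alpha_b\nu_b$ for probability vectors $\alpha$. Let $\Psi_1,\dots,\Psi_\ell$ be expressions and $\eta>0$. There are an integer $K$, a rank kernel $h^*$ of order $m$ with classes $[K]\times[R]$, and an affine map $\alpha\mapsto w(\alpha)$ with the following properties.*

*(i) For every expression $\Psi$ with $\Psi(\nu)=0$ on $\mathcal P$, we have $\Psi^*(w)=0$ for all $w$.*

*(ii) $|\Psi_l^*(w(\alpha))-\Psi_l(\nu_\alpha)|\le\eta$ for all $l\le\ell$ and all $\alpha$.*

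*If only (i) is required, one can take $K=1$.*

*Proof.* *Step 1: identities hold pointwise.* Suppose that $\Psi(\nu)=0$ on $\mathcal P$. By density, the same holds for every $\nu\ll\mu$. Polarization gives $\int\Psi\,f_1\otimes\cdots\otimes f_N\,d\mu^N=0$ for all densities $f_i$. Hence $\Psi=0$ almost everywhere. This is the completeness argument of Halmos (1946).

Call a finite family of points *regular* if every such $\Psi$ vanishes on all its subfamilies of the appropriate size. The expressions span a space of countable dimension, so almost every finite family is regular.

*Step 2: large arrays with accurate transversals.* Let $K=(q+1)n_0$. Divide $[K]$ into $q+1$ groups of size $n_0$, and let $b(a)$ be the group of $a$. Put $w_a(\alpha)=\alpha_{b(a)}/n_0$. For $x\in\mathcal M^K$, define
$$\hat\Psi_l(x,\alpha)=\sum_{a_1,\dots,a_N\text{ distinct}}w_{a_1}(\alpha)\cdots w_{a_N}(\alpha)\,\Psi_l(x_{a_1},\dots,x_{a_N}).$$
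This is a polynomial in $\alpha$. Under $Q=\bigotimes_a\nu_{b(a)}$, its coefficients converge in probability to those of $\Psi_l(\nu_\alpha)$ as $n_0\to\infty$, by the law of large numbers for multisample U-statistics. So for large $n_0$, the set
$$S=\{x:|\hat\Psi_l(x,\alpha)-\Psi_l(\nu_\alpha)|\le\eta/2\text{ for all }l,\alpha\}$$
has $Q(S)>0$. The tuples $(a_1,\dots,a_N)$ with a repetition have total weight at most $N^2/n_0$. We fix $n_0$ so large that, in addition, they contribute at most $\eta/2$ to each $\Psi_l^*(w(\alpha))$, for any kernel $h^*$ bounded by $\|h\|_\infty$.

Draw independent points $x_{a,i}\sim\nu_{b(a)}$ for $a\in[K]$ and $i\in[L]$. A *transversal* of this array is a vector $(x_{1,i_1},\dots,x_{K,i_K})$. The probability that all transversals lie in $S$ is at least $Q(S)^{L^K}$. Indeed, start with the indicator of $S$, replace one variable by $L$ independent copies, and multiply the $L$ resulting functions. By Jensen's inequality, the new expectation is at least the $L$th power of the old one. Repeat this for each row. (This is the box argument of Erdős, 1964.) Hence there are regular arrays, with arbitrarily many columns, all of whose transversals lie in $S$.

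*Step 3: a limiting rank kernel.* To each set of columns $i_1<\dots<i_m$, attach the vector
$$\big(h((x_{a_1,i_1},y_1),\dots,(x_{a_m,i_m},y_m))\big)_{a\in[K]^m,\;y\in[R]^m}.$$
These vectors lie in a fixed compact cube. Partition the cube into finitely many sets of diameter at most $1/L$. By the finite Ramsey theorem (Ramsey, 1930), a sufficiently long array contains $L$ columns all of whose vectors lie in one of these sets. This subarray is still regular, and its transversals lie in $S$.

Along a subsequence of $L\to\infty$, the vectors converge to a single vector. Use it to define $h^*$: its $(a,y)$ entry is the value of $h^*$ when the labels read from left to right are $(a_1,y_1),\dots,(a_m,y_m)$.

Let $u_1,\dots,u_N\in[0,1]$ be distinct, and let the columns $i_1,\dots,i_N$ be in the same relative order. For every expression and all $a_1,\dots,a_N$, uniformly in the choice of columns,
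$$\Psi(x_{a_1,i_1},\dots,x_{a_N,i_N})\to\Psi^*((u_1,a_1),\dots,(u_N,a_N)). \tag{A.2}$$
Regularity now gives (i).

For (ii), average $\hat\Psi_l(x,\alpha)$ over all transversals $x$. The average is within $\eta/2$ of $\Psi_l(\nu_\alpha)$. For distinct rows $a_1,\dots,a_N$, the columns of a random transversal are independent and uniform. With probability tending to one they are distinct, and their order is then uniformly random. By (A.2), the average converges to $\Psi_l^*(w(\alpha))$ with the repeated tuples omitted. This proves (ii).

For (i) alone, use $K=1$ and $S=\mathcal M$. ∎

**Lemma A.3.** *Let $A$ be the operator of a rank kernel of order $m$ with $R^*$ classes. Each nonzero eigenvalue has multiplicity at most $R^*(m-1)$. If $A\ge0$, its eigenvalues are $O(j^{-2})$.*

*Proof.* Discard classes of probability zero, and identify the underlying Hilbert space with $L^2([0,1];\mathbb R^{R^*})$. Let $\Pi$ be the projection corresponding to the constants. Then $A=(I-\Pi)\mathcal K(I-\Pi)$, where the kernel of $\mathcal K$ is $\binom m2$ times the integral of the rank kernel over $m-2$ arguments.

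The probabilities of the orderings of the other $m-2$ points are polynomials in the two remaining positions. So this kernel equals a matrix polynomial $\mathcal K_+(u,v)$ for $v<u$ and a matrix polynomial $\mathcal K_-(u,v)$ for $v>u$, both of degree at most $m-2$. Put $M=\mathcal K_+-\mathcal K_-$ and write $\mathcal K=V+V_0$, where
$$V\varphi(u)=\int_0^uM(u,v)\varphi(v)\,dv,\qquad V_0\varphi(u)=\int_0^1\mathcal K_-(u,v)\varphi(v)\,dv.$$
The ranges of $V_0$ and $\Pi$ lie in the space of vector polynomials of degree at most $m-2$, which has dimension $R^*(m-1)$.

If $A\varphi=\lambda\varphi$ with $\lambda\ne0$, then $\Pi\varphi=0$, and $(\lambda-V)\varphi=V_0\varphi-\Pi\mathcal K\varphi$ lies in that space. A Volterra operator with a bounded kernel has no nonzero eigenvalue, so $\lambda-V$ is injective. This gives the multiplicity bound.

Now suppose $A\ge0$. Take $\varphi_\omega(u)=e^{i\omega u}\psi(u)$ with $\psi\in C_c^\infty((0,1);\mathbb C^{R^*})$. Integration by parts shows that $\Pi\varphi_\omega$ and $V_0\varphi_\omega$ are $O(\omega^{-2})$, and that
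$$0\le\langle A\varphi_\omega,\varphi_\omega\rangle=\frac1{i\omega}\int_0^1\langle M(u,u)\psi(u),\psi(u)\rangle\,du+O(\omega^{-2}).$$
Letting $\omega\to\pm\infty$, we see that the integral vanishes for every complex $\psi$. Hence $M(u,u)=0$, and therefore
$$(V\varphi)''(u)=(\partial_1M)(u,u)\varphi(u)+\int_0^u\partial_1^2M(u,v)\varphi(v)\,dv.$$
Thus $A$ maps $L^2$ boundedly into $H^2$. Piecewise linear interpolation on $j$ equal intervals approximates $A$ within $Cj^{-2}$ in operator norm, by an operator of rank at most $R^*(j+1)$. The eigenvalue bound follows. ∎

**Proof of Theorem 1.** For $l\ge2$, the $l$th cumulant of (2) is $2^{l-1}(l-1)!\,t_l(\nu)$. So each $t_l$ is a function of $\theta$. Conversely, the traces $t_l$, $l\ge2$, determine the nonzero eigenvalues of a self-adjoint Hilbert–Schmidt operator, with their multiplicities.

Any kernel $h^*$ supplied by Lemma A.2 has zero mean and zero first projection, by part (i) of that lemma. To prove (a) at a given $\nu$, it therefore suffices to find $h^*$ and $w$ with
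$$t_l^*(w)=t_l(\nu)\quad\text{for all }l\ge2. \tag{A.3}$$
If $T$ is distribution-free, each $t_l$ is constant, and (A.3) follows from Lemma A.2(i) with $K=1$. We turn to the general case.

*Step 1: the traces generate a finitely generated field.* A *section* of $\mathcal P$ is a nonempty intersection of $\mathcal P$ with a finite-dimensional affine space of functions in $\mathcal F$ of integral one. It is open in that affine space, and any two sections lie in a third. The elements of the algebra $\mathcal B=\mathbb R[t_2,t_3,\dots]$ of functions on $\mathcal P$ are polynomials on each section. Hence $\mathcal B$ is an integral domain.

Let $\tau_1,\dots,\tau_{q'}\in\mathcal B$ be algebraically independent. Their polynomial relations on a section form a prime ideal, which decreases as the section grows. Chains of prime ideals in a polynomial ring in $q'$ variables have bounded length, so one of these ideals is minimal. It is then contained in all the others, and is therefore zero. So the $\tau_a$ are algebraically independent on some section.

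By the Jacobian criterion, $\tau=(\tau_1,\dots,\tau_{q'})$ has rank $q'$ at some point of that section, and is injective on a $q'$-dimensional ball. Since $\tau$ is a function of $\theta$, the continuous map $\theta$ is injective on this ball too. Invariance of domain gives $q'\le q$.

We may thus choose a finite transcendence basis $\tau$ among the $t_l$, and we now let $q$ denote its size. Fix a section on which it is algebraically independent. Every nonzero element of $\mathcal B$ divides a nonzero element of $\mathbb R[\tau]$, namely the constant term of a relation of least degree over $\mathbb R[\tau]$. Hence restriction to the section is injective on $\mathcal B$. The fraction field of $\mathcal B$ is therefore a subfield of a rational function field in finitely many variables, and so it is finitely generated over $\mathbb R$. Let $t_2,\dots,t_\ell$ generate it, with $\ell$ large enough to include $\tau$.

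*Step 2: generic laws.* By Step 1, there are polynomial identities on $\mathcal P$ of the form
$$Q_l(\tau,t_l)=0\quad(2\le l\le\ell),\qquad E_l(t_2,\dots,t_\ell)\,t_l=N_l(t_2,\dots,t_\ell)\quad(l>\ell). \tag{A.4}$$
Here the leading coefficient $c_l(\tau)$ of $Q_l$ in its last variable, and the factor $E_l(t_2,\dots,t_\ell)$, are nonzero elements of $\mathcal B$. There are also directions $f_1,\dots,f_q\in\mathcal F$, of integral zero, for which $\Delta(\nu)=\det(\partial_{f_b}\tau_a(\nu))$ is not identically zero.

Call $\nu$ *generic* if $\Delta$, all the $c_l$ and all the $E_l$ are nonzero at $\nu$. Each of these countably many functions is continuous, polynomial on sections and not identically zero. Its zero set is therefore closed and nowhere dense. So the generic laws form a dense $G_\delta$.

*Step 3: exact matching.* Fix a generic $\nu$. Choose $\delta>0$ so that, for each $l\le\ell$, the only root of $Q_l(\tau(\nu),\cdot)$ within $2\delta$ of $t_l(\nu)$ is $t_l(\nu)$ itself.

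By the inverse function theorem, $\tau$ has a continuous local inverse $z\mapsto\nu_z$ along the directions $f_1,\dots,f_q$. Restrict it to a closed ball $\mathbb B$ of radius $\eta$ centered at $\tau(\nu)$. For small $\eta$, all the $\nu_z$ lie in one simplex contained in $\mathcal P$, and $|t_l(\nu_z)-t_l(\nu)|\le\delta$ for $l\le\ell$.

Lemma A.2 gives a rank kernel and a continuous map $z\mapsto w(z)$ such that
$$|\tau^*(w(z))-z|\le\eta,\qquad |t_l^*(w(z))-t_l(\nu_z)|\le\delta\quad(l\le\ell).$$
The map $z\mapsto\tau(\nu)+z-\tau^*(w(z))$ sends $\mathbb B$ into itself. By Brouwer's theorem it has a fixed point, and the corresponding $w$ satisfies $\tau^*(w)=\tau(\nu)$.

By Lemma A.2(i), the identities (A.4) hold for the starred traces. For $l\le\ell$, the number $t_l^*(w)$ is thus a root of $Q_l(\tau(\nu),\cdot)$ within $2\delta$ of $t_l(\nu)$, so the two are equal. For $l>\ell$, equality follows from (A.4), because $E_l\ne0$ at $\nu$. This proves (A.3), and hence (a).

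*Step 4: all laws.* At a generic law, the rank operator has the same nonzero spectrum as $A_\nu$, so it is nonnegative. Lemma A.3 gives (b) there.

Given any $\nu\in\mathcal P$, join it to a generic law by a segment. All but countably many points of the segment are generic. Along the segment, the kernel $h_2$ is a polynomial of degree at most $m$ in the parameter. By Lagrange interpolation, its value at $\nu$ is a linear combination of its values at $m+1$ generic laws.

Each density is bounded above and below. So regarding these kernels as operators on $L^2(\mu\otimes p)$ changes their singular values by bounded factors. Operators with singular values $O(j^{-2})$ form a vector space, and (b) follows. ∎

**Proof of Corollary 1.** In Step 3 of Lemma A.2, append the point $(x_{a,i_1})_{a\in[K]}$ of the compact space $\mathcal M^K$ to the vector attached to $i_1<\dots<i_m$. The first $m$ entries of row $a$ then converge to a single point $x_a$. By continuity, $h^*$ equals $h((x_{a_1},y_1),\dots,(x_{a_m},y_m))$, whatever the positions in $[0,1]$. So its operator has finite rank. By (A.3), $A_\nu$ has finite rank at generic laws. The interpolation in Step 4 extends this to every $\nu$. ∎

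**Proof of Theorem 2.** Let $T=\sum_rp_r^{-1}D_r$, and put $F(x,x')=\nu(\bar B(x,x'))$. Define operators on $L^2(\nu)$ by
$$\langle B_xf,f\rangle=\int\Big[\int\{1_{\bar B(x,x')}-F(x,x')\}f\,d\nu\Big]^2d\nu(x'),\qquad B=\int B_x\,d\nu(x).$$
Expanding $D_r$ to second order gives $\langle A_\nu g,g\rangle=\sum_rp_r\langle B(g_r-\bar g),g_r-\bar g\rangle$, where $g_r=g(\cdot,r)$ and $\bar g=\sum_rp_rg_r$. So the eigenvalues of $A_\nu$ are the eigenvalues $\beta_1\ge\beta_2\ge\cdots$ of $B$, each repeated $R-1$ times.

For almost every $x$, the variable $F(x,X)$ is uniform, and $v\in\bar B(x,x')$ is almost surely equivalent to $F(x,v)\le F(x,x')$. Hence $B_x$ is the Cramér–von Mises operator of this uniform variable, with nonzero eigenvalues $\kappa_j=(\pi j)^{-2}$. Ky Fan's maximum principle gives
$$\sum_{j\le J}\beta_j\le\sum_{j\le J}\kappa_j\quad(J\ge1),\qquad\sum_j\beta_j=\sum_j\kappa_j=\frac16. \tag{A.5}$$

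Conditioning on $X_1,\dots,X_n$, which have no ties, we obtain for the V-statistic
$$nET_n=\frac{R-1}n\sum_{j=1}^n\frac jn\Big(1-\frac jn\Big)\to\frac{R-1}6.$$
Since $nT_n$ is bounded in $L^2$, we have $b(\nu)=(R-1)/6$. So the limit (2) is $W_\nu$.

To compare tails we use the method of Bock et al. (1987) and Székely and Bakirov (2003). For $0<\alpha\le1$, put $\gamma_j=(1-\alpha)\beta_j+\alpha\kappa_j$ and $Z_\alpha=\sum_j\gamma_j\chi_j^2(R-1)$. Let $a_j$ be the density at $t$ of $Z_\alpha+\gamma_j\chi^2(2)$. Let $f_j$ be the density of $Z_\alpha+\gamma_j\chi^2(2)+\gamma_{j+1}\tilde\chi^2(2)$, with all summands independent. The Laplace transform $\prod_j(1+2\gamma_jz)^{-(R-1)/2}$ of $Z_\alpha$ gives
$$\frac d{d\alpha}\Pr(Z_\alpha>t)=(R-1)\sum_j(\kappa_j-\beta_j)a_j,\qquad a_j-a_{j+1}=-2(\gamma_j-\gamma_{j+1})f_j'(t). \tag{A.6}$$
These differentiations are justified by Fourier inversion. Indeed, $\gamma_j\ge\alpha\kappa_j$, so the characteristic function decays faster than any power, locally uniformly in $\alpha$.

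A sum of independent gamma variables is self-decomposable, and self-decomposable laws are unimodal (Yamazato, 1978). Differentiating the Laplace transform also shows that its density satisfies $xf(x)=\int_0^xf(x-y)\zeta(y)\,dy$, where $\zeta\ge0$ and $\int_0^\infty\zeta$ is the mean. Evaluating this at a mode shows that the mode is at most the mean. By (A.5), the mean of $f_j$ is at most
$$\frac{R-1}6+2(\kappa_1+\kappa_2)=\frac{R-1}6+\frac5{2\pi^2}\le t.$$
So $f_j'(t)\le0$, and the sequence $a_j$ is nonincreasing. Summation by parts and (A.5) show that the derivative in (A.6) is nonnegative. Letting $\alpha\to0$ gives $\Pr(W_\nu>t)\le\Pr(W>t)$.

For sharpness, take $X=\rho\Theta\in\mathbb R^k$, with $\rho$ uniform on $[1,2]$ and $\Theta$ independent and uniform on the unit sphere. For independent copies, $|X-X'|^2=\rho^2+\rho'^2+o_P(1)$ as $k\to\infty$. So the events $X''\in\bar B(X,X')$ and $\rho''\le\rho'$ agree with probability tending to one. The Hilbert–Schmidt distance from $B$ to the Cramér–von Mises operator of $\rho$ therefore tends to zero, and $\beta\to\kappa$ in $\ell^2$. Since the means agree, $W_\nu\to W$ in distribution. ∎

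**Proof of Theorem 3.** (a) Write $\varepsilon=\varepsilon_n$, $\Lambda=\lfloor c\varepsilon^{-1/s}\rfloor$ and $J=(2\Lambda+1)^k$. Fix $e\in\mathbb R^R$ with $\sum_rp_re_r=0$ and $\sum_rp_re_r^2=1$.

Consider the functions $g(x,r)=f(x)e_r$, where $f$ is a real trigonometric polynomial with frequencies in $[-\Lambda,\Lambda]^k$. Let $\mathcal E$ be the subspace on which $\int f\,d\nu=0$ and $g$ is orthogonal to the first $\lfloor J/4\rfloor$ eigenfunctions of $A_\nu$. Its dimension $D$ is at least $J/2$ for large $n$.

Let $g$ be uniform on the sphere of radius $\varepsilon$ in $\mathcal E\subset L^2(P_0)$, where $P_0=\nu\otimes p$. If $c$ is small, then
$$\|g(\cdot,r)\|_{H^s}\le C\Lambda^s\varepsilon\le1,\qquad\|g\|_\infty\le CJ^{1/2}\varepsilon\to0,$$
where the limit uses $s>k/2$. So $(1+g)P_0\in\mathcal G_s(\varepsilon)$ for large $n$.

Take expectations in (A.1). The odd terms vanish by symmetry. The quadratic term is at most $\lambda_{\lfloor J/4\rfloor+1}(\nu)\varepsilon^2\le C\varepsilon^2J^{-2}$, by Theorem 1(b).

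Let $\Gamma$ be the kernel of the projection onto $\mathcal E$, whose $L^2$ norm is $D^{1/2}$. For even $a$, the moment $Eg^{\otimes a}$ equals $\varepsilon^a/\{D(D+2)\cdots(D+a-2)\}$ times the sum, over all pairings of the $a$ arguments, of the corresponding products of $\Gamma$. Its $L^2$ norm is therefore at most $C\varepsilon^aD^{-a/4}$. By the Cauchy–Schwarz inequality, the terms with $a\ge4$ contribute at most $C\varepsilon^4/J$. Since $\varepsilon^2J\to0$,
$$E\,T((1+g)P_0)\le C\varepsilon^2J^{-2}\le C\varepsilon^{2+2k/s}=o(1/n).$$
Choose $g_n$ for which $T$ is at most this average, and apply Lemma A.1(ii).

For (b) and (c), take any law in $\mathcal G_s(\varepsilon)$. For some $r$, the function $f=g_r\,d\nu/d\mu$ satisfies $\int f\,d\mu=0$, $\|f\|_2\ge c\varepsilon$ and $\|f\|_{H^s}\le C$. By Lemma A.1(iii), it is enough to bound the population indices from below.

(b) Up to null sets, $u$ is a measure-preserving bijection onto $[0,1]$. So $u(X)$ has a continuous law, and MV is distribution-free. The map $u$ sends the dyadic cubes of side $2^{-l}$ onto the dyadic intervals of length $\delta=2^{-lk}$. Put $\Phi(t)=\int_0^tf\circ u^{-1}$. Then $MV\ge c\|\Phi\|_2^2$.

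Let $f_l$ be obtained by averaging $f$ on these cubes. On each dyadic interval, $\Phi$ is the sum of an affine function with slope $f_l\circ u^{-1}$ and the primitive of $(f-f_l)\circ u^{-1}$ that starts at zero. Hence
$$\|\Phi\|_2\ge\delta\big(\|f_l\|_2/\sqrt{12}-\|f-f_l\|_2\big).$$
With $s'=\min(s,1)$, the standard estimate for dyadic averages and Sobolev interpolation give
$$\|f-f_l\|_2\le C2^{-ls'}\|f\|_{H^{s'}}\le C2^{-ls'}\|f\|_2^{1-s'/s}.$$
Take $2^{-l}$ comparable to a small multiple of $\|f\|_2^{1/s}$, so that the right side is at most $\|f\|_2/10$. Then $\|\Phi\|_2\ge c\|f\|_2^{1+k/s}$, and $MV\ge c\varepsilon^{2+2k/s}$.

(c) We average over radii, as in discrepancy theory (Beck and Chen, 1987). A ball of radius $t<1/2$ centered at the origin has Fourier coefficient $(t/|\xi|)^{k/2}J_{k/2}(2\pi t|\xi|)$ at $\xi\ne0$, where $J_{k/2}$ is the Bessel function. Since the density of $\nu$ is bounded below, Parseval's identity gives
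$$MDD\ge c\sum_{\xi\ne0}\frac{|\hat f(\xi)|^2}{|\xi|^k}\int_0^{1/2}t^{2k-1}J_{k/2}^2(2\pi t|\xi|)\,dt\ge c\sum_{\xi\ne0}\frac{|\hat f(\xi)|^2}{|\xi|^{k+1}}.$$
The second inequality holds because the integral is positive and asymptotic to a positive multiple of $|\xi|^{-1}$. The Sobolev bound places at least half of $\|f\|_2^2$ on the frequencies $0<|\xi|\le C\|f\|_2^{-1/s}$. Thus $MDD\ge c\varepsilon^{2+(k+1)/s}$. ∎

**Proof of Corollary 2.** For $k\ge2$ we have $k+1<2k$. Choose $\varepsilon_n$ strictly between the two rates, and compare parts (a) and (c) of Theorem 3. The laws in $\mathcal P$ are tie-free, so Theorem 2 applies. ∎

**Proof of Theorem 4.** The spectra of the operators $A_\nu$ are positive multiples of one another. By Theorem 1(a) and Lemma A.3, the multiplicities of the nonzero eigenvalues of $A_\mu$ are bounded by some $D$. In the distribution-free case we can take $D=R(m-1)$.

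Since $A_\mu$ commutes with $G$, each of these eigenspaces is a representation of $G$ of dimension at most $D$. By Weyl's dimension formula, $G$ has finitely many irreducible representations of dimension at most $D$. By transitivity and the Peter–Weyl theorem, each occurs finitely often in $L^2(\mu\otimes p)$. This proves (a).

Under the assumption of (b), every eigenfunction with a nonzero eigenvalue is invariant under $G$, and so depends only on $y$. Lemma A.1(i) excludes such eigenfunctions. ∎

**Proof of Theorem 5.** The rule defining the ordinal kernel also defines a kernel on Euclidean space $\mathbb R^k$. Write $A'_\gamma$ for its operator at a law $\gamma$.

Let $\gamma$ be compactly supported and tie-free, so that all pairwise distances in a sample are almost surely distinct. Fix $o\in\mathcal M$. Let $\nu_\delta$ be the law of $\exp_o(\delta X+\delta^2\Xi)$, where $X\sim\gamma$ and $\Xi$ is independent and uniform on the unit ball. For small $\delta$ we have $\nu_\delta\ll\mu$. The distances between such points, divided by $\delta$, converge to the Euclidean distances between the $X$'s. So their ordering is eventually the Euclidean one, and every expression at $\nu_\delta$ converges to its Euclidean value at $\gamma$.

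The traces $t_l$ are constant on $\mathcal P$, and hence on all laws absolutely continuous with respect to $\mu$. Therefore $A'_\gamma$ has the common spectrum of the $A_\nu$. By the same limit and Lemma A.1(i), $\langle A'_\gamma g,g\rangle=0$ whenever $g$ depends only on $y$.

Suppose that $\lambda_1>0$. Let $\gamma_0$ be uniform on a diameter of the unit ball, let $\gamma_1$ be uniform on the unit sphere, and put $\gamma_\alpha=(1-\alpha)\gamma_0+\alpha\gamma_1$. Since $k\ge2$, all these laws are tie-free. Let $\sigma$ be the reflection in a hyperplane containing the diameter. It preserves $\gamma_\alpha$ and commutes with $A'_{\gamma_\alpha}$.

Let $\mathcal E_\alpha$ be the eigenspace of $A'_{\gamma_\alpha}$ for $\lambda_1$. Since the spectrum does not depend on $\alpha$,
$$\lambda_1^{-l}\operatorname{tr}\{\sigma(A'_{\gamma_\alpha})^l\}\to\operatorname{tr}(\sigma|_{\mathcal E_\alpha})\qquad(l\to\infty)$$
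uniformly in $\alpha\in[0,1]$. The left side is a polynomial in $\alpha$, being the integral of a bounded function against a power of $\gamma_\alpha$. The right side is an integer. It is therefore constant.

At $\alpha=0$, the reflection acts as the identity, so this constant is $\dim\mathcal E_0=\dim\mathcal E_1$. Hence $\sigma$ acts as the identity on $\mathcal E_1$. This space is invariant under the orthogonal group, which is generated by the conjugates of $\sigma$. So every element of $\mathcal E_1$ is rotation invariant on the sphere, and depends only on $y$. This contradicts $\lambda_1>0$. ∎

## References

Beck, J. and Chen, W. W. L. (1987). *Irregularities of Distribution*. Cambridge University Press.

Bell, C. B. (1964). A characterization of multisample distribution-free statistics. *Ann. Math. Statist.* **35**, 735–738.

Birnbaum, Z. W. and Rubin, H. (1954). On distribution-free statistics. *Ann. Math. Statist.* **25**, 593–598.

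Bock, M. E., Diaconis, P., Huffer, F. W. and Perlman, M. D. (1987). Inequalities for linear combinations of gamma random variables. *Canad. J. Statist.* **15**, 387–395.

Cui, H. and Zhong, W. (2018). A distribution-free test of independence and its application to variable selection. arXiv:1801.10559.

Deb, N. and Sen, B. (2023). Multivariate rank-based distribution-free nonparametric testing using measure transportation. *J. Amer. Statist. Assoc.* **118**, 192–207.

Diakonikolas, I., Kane, D. M. and Nikishkin, V. (2015). Optimal algorithms and lower bounds for testing closeness of structured distributions. *Proc. 56th IEEE Symposium on Foundations of Computer Science*.

Erdős, P. (1964). On extremal problems of graphs and generalized graphs. *Israel J. Math.* **2**, 183–190.

Ermakov, M. (2017). On maxispaces of nonparametric tests. arXiv:1708.04985.

Gretton, A., Borgwardt, K. M., Rasch, M. J., Schölkopf, B. and Smola, A. (2012). A kernel two-sample test. *J. Mach. Learn. Res.* **13**, 723–773.

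Halmos, P. R. (1946). The theory of unbiased estimation. *Ann. Math. Statist.* **17**, 34–43.

Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Kiefer, J. (1959). K-sample analogues of the Kolmogorov–Smirnov and Cramér–v. Mises tests. *Ann. Math. Statist.* **30**, 420–447.

Kim, I., Balakrishnan, S. and Wasserman, L. (2020). Robust multivariate nonparametric tests via projection averaging. *Ann. Statist.* **48**, 3417–3441.

Kim, I. and Ramdas, A. (2024). Dimension-agnostic inference using cross U-statistics. *Bernoulli* **30**, 683–711.

Lyons, R. (2013). Distance covariance in metric spaces. *Ann. Probab.* **41**, 3284–3305.

Pan, W., Li, Y., Liu, J., Dang, P. and Mai, W. (2021). Metric distributional discrepancy in metric space. arXiv:2111.03851.

Pan, W., Tian, Y., Wang, X. and Zhang, H. (2018). Ball divergence: nonparametric two sample test. *Ann. Statist.* **46**, 1109–1137.

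Ramsey, F. P. (1930). On a problem of formal logic. *Proc. London Math. Soc.* (2) **30**, 264–286.

Rosenbaum, P. R. (2005). An exact distribution-free test comparing two multivariate distributions based on adjacency. *J. R. Stat. Soc. B* **67**, 515–530.

Serfling, R. J. (1980). *Approximation Theorems of Mathematical Statistics*. Wiley.

Shi, H., Hallin, M., Drton, M. and Han, F. (2022). On universally consistent and fully distribution-free rank tests of vector independence. *Ann. Statist.* **50**, 1933–1959.

Székely, G. J. and Bakirov, N. K. (2003). Extremal probabilities for Gaussian quadratic forms. *Probab. Theory Related Fields* **126**, 184–202.

Székely, G. J., Rizzo, M. L. and Bakirov, N. K. (2007). Measuring and testing dependence by correlation of distances. *Ann. Statist.* **35**, 2769–2794.

Wang, X., Zhu, J., Pan, W., Zhu, J. and Zhang, H. (2021). Nonparametric statistical inference via metric distribution function in metric spaces. arXiv:2107.07317.

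Watson, G. S. (1962). Goodness-of-fit tests on a circle. II. *Biometrika* **49**, 57–63.

Yamazato, M. (1978). Unimodality of infinitely divisible distribution functions of class L. *Ann. Probab.* **6**, 523–531.

Yao, A. C. (1981). Should tables be sorted? *J. ACM* **28**, 615–628.
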